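\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\blin}{\beta_{\mathrm{lin}}}
\DeclareMathOperator{\im}{im}

\title{The Optimal Linear Broadcast Rate of Sender-Symmetric Index Coding with Any Number of Senders, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-sender unicast index coding problem, every message is stored at some of the senders, and the total length of their broadcasts is to be minimized. For two senders with fully-participated interactions, the optimal broadcast rate is known in terms of single-sender problems. This paper treats any number of senders, assuming that the problem is \emph{sender-symmetric}. For arbitrary side-information, the optimal rate of binary vector-linear codes is determined within a factor $O(\log(2\ell)\log k)$, where $\ell\le k$ is the largest number of senders storing one message. The answer involves only single-sender linear codes, through their ranks on the messages confined to a random set of senders. Two classes of sender-symmetric problems are also solved approximately over all codes, linear or not. If the side-information digraph is a disjoint union of cliques, the optimal rate is within a factor $O(\log(2\ell))$ of the sum of the reciprocals of the threshold probabilities of the cliques. If the interactions are fully-participated and the interaction digraph is a disjoint union of cliques, the optimal rate is within a factor $O(\log(2\ell)\log k)$ of an explicit function of the rates of the sub-problems. The main tool is an extension of the Park--Pham (Kahn--Kalai) theorem from families of sets to families of subspaces.
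\end{abstract}

\section{Introduction}

In an index coding problem \cite{BK}, a sender broadcasts to receivers that each demand one message and already know some of the others. When the messages are spread over several servers or caches, a transmission can depend only on what its sender stores. This gives the multi-sender problem, introduced by Ong et al.\ \cite{OHL}. A basic question is how its optimal broadcast rate is related to single-sender problems.

For two senders, Thapa et al.\ \cite{TOJL} divided the problem into three single-sender sub-problems, according to which senders store each message. They classified the problems by the \emph{interactions} between the sub-problems. Arunachala et al.\ \cite{AAR} completed the resulting table of optimal broadcast rates for \emph{fully-participated} interactions, and treated linear codes in \cite{AARlin}. Every entry of the table is a maximum of sums of rates of the sub-problems. Partially-participated interactions and a general number of senders were left open in \cite{AAR}.

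For many senders, composite coding inner bounds and polymatroidal outer bounds were developed in \cite{LOJ,LSAK}. They match in sum-rate for all four-message problems with equal link capacities \cite{LSAK}. A multi-sender problem is also a network coding problem, so its codes correspond to those of a larger auxiliary single-sender problem \cite{EEL}. These results do not give the order of magnitude of the rate when the number $k$ of senders is large. The elementary bounds place it between the single-sender rate and $k$ times that rate.

In this paper, the factor $k$ is replaced by $O(\log^2k)$ for linear codes and all \emph{sender-symmetric} problems. These are the problems whose symmetries can move any set of at most $\ell$ senders to any other set of the same size, where $\ell$ is the largest number of senders storing one message. No assumption is made on the interactions. An arbitrary problem becomes sender-symmetric when it is served together with its copies under all relabellings of the senders.

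The rate is governed by the following experiment. Select each sender independently with probability $p$. A message stored only at selected senders has to be served by them, and on average they transmit a fraction $p$ of all the bits. So the total rate is at least $1/p$ times the expected number of coded bits, per message bit, that these messages affect. We show that this necessary condition is nearly sufficient. In a sender-symmetric problem, any single-sender linear code can be implemented by the $k$ senders at a rate exceeding the best such bound by only a logarithmic factor in $\ell$ and one in $k$. The results are listed in Table~\ref{tab}, with the notation of Section~II.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|p{2.7cm}|c|c|c|}
\hline
Side-information & Codes & Lower bound & Factor \\ \hline
Arbitrary & Linear & $\kappa(\I)$ & $\Lambda$ \\ \hline
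Disjoint cliques & All & $\sum_j 1/(2p_j)$ & $512\log(2\ell)$ \\ \hline
Fully-participated, $\mathcal H$ disjoint cliques & All & $\Psi(\I)$ in (\ref{eq:psi}) & $\Lambda$ \\ \hline
\end{tabular}
\vspace{5pt}
\caption{Results for sender-symmetric problems. The optimal rate lies between the lower bound and the stated factor times it. Here $\Lambda=2^{10}\log(2\ell)\log(4k)$, and $p_j$ is the threshold of the $j$th clique.}
\label{tab}
\end{table}

The key results are the following.
\begin{itemize}
\item The optimal linear broadcast rate of every sender-symmetric problem is determined within a factor $O(\log(2\ell)\log k)$ in terms of single-sender linear codes (Theorem~\ref{thm:main}). The same holds for the rate per copy of an arbitrary problem served together with its relabellings (Corollary~\ref{cor:any}).
\item The optimal rate over all codes is determined within logarithmic factors for sender-symmetric problems in which the side-information digraph, or the interaction digraph of fully-participated interactions, is a disjoint union of cliques (Theorems~\ref{thm:cliques} and~\ref{thm:full}). In the first case the factor does not depend on $k$.
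\item A threshold theorem is proved for arbitrary families of subspaces (Theorem~\ref{thm:kk}). Its one-dimensional case is the theorem of Park and Pham \cite{PP}.
\end{itemize}

Several ideas come from earlier work. Sampling a random set of servers is the method of Katz and Trevisan \cite{KT} for locally decodable codes. We add such bounds across different values of $p$ as in multilevel diversity coding \cite{YZ}. Our codes come from storage codes with prescribed recovery sets. Related objects are PIR codes \cite{FVY} and large-alphabet locally decodable codes \cite{Yan}. The basic step of the construction is the coded caching scheme of Maddah-Ali and Niesen \cite{MAN}, with linear demands as in \cite{WSJTC}. We apply it recursively; a one-step scheme for users attached to several caches is given in \cite{MKR}. The proof of Theorem~\ref{thm:kk} follows the minimum fragment method of \cite{PP}, which builds on \cite{ALWZ,FKNP}, with a dimension count in place of the count of sets.

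The paper is organized as follows. Section~II sets up the problem. Section~III gives the lower bounds. Section~IV gives a code construction. Section~V proves that every single-sender linear code splits into pieces to which the construction applies. Section~VI derives the broadcast rates, and Section~VII concludes the paper.

\section{Problem Formulation and Definitions}

We write $[n]=\{1,\dots,n\}$. Logarithms are to the base $2$, and all vector spaces are finite-dimensional over $\F$.

There are $k\ge2$ senders, $m$ messages $\bx_1,\dots,\bx_m\in\F^t$, and $m$ receivers. Receiver $i$ demands $\bx_i$. The \emph{side-information digraph} $\D$ on $[m]$ has the edge $(i,i')$ if receiver $i$ knows $\bx_{i'}$. Message $\bx_i$ is stored at a non-empty set $T_i\subseteq[k]$ of senders. A problem is denoted by $\I=(\D,(T_i)_{i\in[m]})$, and $\ell=\max_i|T_i|$.

Sender $s$ broadcasts a string $C_s$ of $n_s$ bits, which is a function of the messages that it stores. For all values of the messages, every receiver must recover its demand from $C=(C_1,\dots,C_k)$ and its side-information.

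\begin{defn}[Optimal broadcast rates]
The optimal broadcast rate $\beta(\I)$ is the infimum of $\sum_sn_s/t$ over all $t$ and all codes. The infimum over codes with $\F$-linear encoders is $\blin(\I)$. The optimal rate when one sender stores every message is $\beta(\D)$. It is also the limit, as $t\to\infty$, of the optimal single-sender rate for $t$-bit messages. A digraph without vertices has rate $0$.
\end{defn}

A \emph{clique} is a digraph with both edges between every two distinct vertices. For $T\subseteq[k]$, the \emph{sub-problem} $\D_T$ is the sub-digraph induced by $\{i:T_i=T\}$. The \emph{interaction digraph} $\mathcal H$ has a vertex $T$ for each non-empty $\D_T$. It has the edge $(T,T')$, $T\neq T'$, if $\D$ has an edge from $\D_T$ to $\D_{T'}$. The interactions are \emph{fully-participated} if, for each edge $(T,T')$ of $\mathcal H$, all edges from $\D_T$ to $\D_{T'}$ are present. For $k=2$ these are the notions of \cite{TOJL,AAR}.

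\begin{defn}[Sender-symmetric problem]
A group $G$ of permutations of $[k]$ is \emph{homogeneous} if it is transitive on the $j$-element subsets of $[k]$ for every $j\le\ell$. The problem $\I$ is \emph{sender-symmetric} if there is a homogeneous group $G$ such that, for each $\sigma\in G$, some automorphism $\varphi_\sigma$ of $\D$ satisfies $T_{\varphi_\sigma(i)}=\sigma(T_i)$ for all $i$.
\end{defn}

For $S\subseteq[k]$, let $\D[S]$ be the sub-digraph induced by $\{i:T_i\subseteq S\}$. Let $\bS_p$ be the random subset of $[k]$ that contains each sender independently with probability $p$. Define
\begin{equation}
\Phi(\I)=\sup_{0<p\le1}\frac{\E\,\beta(\D[\bS_p])}{p}.
\end{equation}

A single-sender linear code for $\D$ is a map $A(\bx)=\sum_iA_i\bx_i$, with linear maps $A_i:\F^t\to V$, from which all the receivers can decode. Let
\[
r_A(S)=\dim\sum_{i:\,T_i\subseteq S}\im A_i .
\]

\begin{defn}[Sampled rate]
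For a single-sender linear code $A$ for $\D$ with $t$-bit messages, let
\begin{equation}
\kappa(A)=\sup_{0<p\le1}\frac{\E\,r_A(\bS_p)}{pt}.
\end{equation}
The \emph{sampled rate} $\kappa(\I)$ is the infimum of $\kappa(A)$ over all $t$ and all such codes.
\end{defn}

The codes in this definition may combine any messages, wherever they are stored. The term $p=1$ is the usual single-sender rate of $A$. Since $A$ restricts to a code for $\D[S]$ of length $r_A(S)$, we have $\Phi(\I)\le\kappa(\I)$. Throughout,
\[
h=\lfloor\log\ell\rfloor+1,\qquad \Lambda=2^{10}\log(2\ell)\log(4k).
\]

\section{Confusion Graphs and Lower Bounds}

The bounds in this section need no symmetry. The \emph{confusion graph} $\Gamma_t(\D)$ has the message tuples as vertices. Two tuples are adjacent if, for some receiver, they agree on its side-information and differ on its demand.

\begin{lem}[See \cite{AHLSW}]
If $\D$ has $m$ vertices and $J$ is a non-empty independent set of $\Gamma_t(\D)$, then $t\beta(\D)\le mt-\log|J|$.
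\label{lem:conf}
\end{lem}

Indeed, $J^n$ and its translates are independent in $\Gamma_{tn}(\D)$, and $O(n)(2^{mt}/|J|)^n$ random translates cover all the vertices with positive probability.

\begin{thm}
For any problem $\I$, the following hold.

$(i)$ $\blin(\I)\ge\kappa(\I)$.

$(ii)$ If the messages are partitioned into problems $\I_1,\dots,\I_L$, with no edge of $\D$ between different parts, then $\beta(\I)\ge\sum_{j=1}^L\Phi(\I_j)$.
\label{thm:lower}
\end{thm}

\begin{proof}
Write $n(S)=\sum_{s\in S}n_s$.

$(i)$ A linear $k$-sender code is also a single-sender linear code $A$. The messages with $T_i\subseteq S$ affect only the strings of the senders in $S$. Hence $r_A(S)\le n(S)$, and $\kappa(A)\le n([k])/t$.

$(ii)$ Fix any code and any $p_1,\dots,p_L\in(0,1]$, and order the parts so that $p_1\le\dots\le p_L$. Let the messages be independent and uniform. Let $X_j$ be the messages of $\I_j$, and let $\D^j$ be its digraph. For $0\le j\le L$, put
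\[
\psi_j(S)=n(S)-H(C_S\mid C_{S^c},X_{>j}).
\]
Then $\psi_j\ge0$, $\psi_j(\emptyset)=0$ and $\psi_0(S)=n(S)$. Also,
\[
\psi_j(S)=n(S)-H(C\mid X_{>j})+H(C_{S^c}\mid X_{>j}),
\]
so $\psi_j$ is submodular. Let $g_j(p)=\E\,\psi_j(\bS_p)$. The second derivative of $g_j$ is a sum of expected mixed second differences of $\psi_j$, so $g_j$ is concave. As $g_j(0)=0$, the ratio $g_j(p)/p$ is non-increasing.

Given $S$, split $X_j$ into the messages $X'$ with $T_i\subseteq S$ and the rest $X''$. Since $X'$ is independent of $(C_{S^c},X'',X_{>j})$,
\begin{align*}
\psi_{j-1}(S)-\psi_j(S)&=I(X_j;C_S\mid C_{S^c},X_{>j})\\
&\ge I(X';C_S\mid C_{S^c},X'',X_{>j})\\
&=H(X')-H(X'\mid C,X'',X_{>j}).
\end{align*}
The receivers of $\I_j$ have all their side-information in $X_j$. So, given $(C,X'')$, the possible values of $X'$ form an independent set of $\Gamma_t(\D^j[S])$. By Lemma~\ref{lem:conf}, the last expression is at least $t\beta(\D^j[S])$. With $p_{L+1}=1$, we obtain
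\[
\frac{g_{j-1}(p_j)}{p_j}\ge\frac{t\,\E\,\beta(\D^j[\bS_{p_j}])}{p_j}+\frac{g_j(p_{j+1})}{p_{j+1}}.
\]
Sum over $j$, and use $g_0(p_1)/p_1=n([k])$ and $g_L\ge0$. Taking the supremum over $p_1,\dots,p_L$ gives the result.
\end{proof}

\section{A Code Construction from Systems of Subspaces}

In this section, we convert a single-sender linear code into a $k$-sender code. Each sender transmits a vector from a subspace assigned to it, and the receivers add the $k$ vectors to obtain the single-sender codeword.

\begin{defn}[System and cost]
A \emph{system} $\W$ in $V$ is a family of subspaces $W_T\subseteq V$, $T\subseteq[k]$, with $W_T=0$ for $|T|>\ell$. It is \emph{proper} if $W_\emptyset=0$. We write
\[
W(S)=\sum_{T\subseteq S}W_T.
\]
The \emph{cost} $c(\W)$ of a proper system is the infimum of $\frac1n\sum_s\dim Q_s$, over all $n\ge1$ and all subspaces $Q_1,\dots,Q_k$ of $V\otimes\F^n$ such that
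\begin{equation}
W_T\otimes\F^n\subseteq\sum_{s\in T}Q_s\quad\text{for all }T.
\label{eq:serve}
\end{equation}
For a homogeneous group $G$, the system $\W^G$ in $\bigoplus_{\sigma\in G}V$ is given by $W^G_T=\bigoplus_{\sigma\in G}W_{\sigma^{-1}(T)}$. The \emph{averaged cost} of $\W$ is $c_G(\W)=c(\W^G)/|G|$.
\end{defn}

\begin{exmp}
Let $k=3$ and $V=\F^2$. Take $W_{\{1\}}=W_{\{2,3\}}=\langle e_1\rangle$ and $W_{\{2\}}=W_{\{1,3\}}=\langle e_2\rangle$, and let the other subspaces be zero. The lines spanned by $e_1$, $e_2$ and $e_1+e_2$ satisfy (\ref{eq:serve}) with $n=1$. So the cost is at most $3$, although $e_1$ and $e_2$ cost $2$ each when treated separately.
\end{exmp}

Both $c$ and $c_G$ have the following two properties on proper systems.
\begin{itemize}
\item[(P1)] If $W_T\subseteq W'(T)+W''(T)$ for all $T$, then the cost of $\W$ is at most the sum of the costs of $\W'$ and $\W''$.
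\item[(P2)] Applying one linear map to all the subspaces does not increase the cost.
\end{itemize}
For (P1), pass to a common multiple of the two values of $n$ and add the subspaces $Q_s$. For (P2), apply the map to them.

\begin{lem}
Let $\I$ be sender-symmetric with group $G$, and let $A$ be a single-sender linear code for $\D$ with $t$-bit messages. Let $\W_A$ be the system $W_T=\sum_{i:\,T_i=T}\im A_i$. Then $\blin(\I)\le c_G(\W_A)/t$.
\label{lem:code}
\end{lem}

\begin{proof}
For each $\sigma\in G$, the map $\bx\mapsto\sum_iA_i\bx_{\varphi_\sigma(i)}$ is a code for $\D$. In this code, a message stored at $T$ has its image in $W_{\sigma^{-1}(T)}$. Let $n$ and $(Q_s)$ satisfy (\ref{eq:serve}) for $\W_A^G$. Using each of these $|G|$ codes $n$ times in parallel gives a code $B$ for messages of $n|G|t$ bits, with
\[
\im B_i\subseteq W^G_{T_i}\otimes\F^n\subseteq\sum_{s\in T_i}Q_s.
\]
Hence $B_i=\sum_{s\in T_i}B_{i,s}$ for some linear maps $B_{i,s}$ into $Q_s$. Sender $s$ transmits $\sum_{i:\,s\in T_i}B_{i,s}\bx_i$, using $\dim Q_s$ bits. The sum of the transmitted vectors is $B(\bx)$.
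\end{proof}

The next theorem bounds the cost of a system whose subspaces are small enough. The total dimension allowed on sets of size $j$ is exponential in $j$, while the cost depends only on the base of the exponential.

\begin{thm}
Let $\Y$ be a proper system in a space of dimension at most $N$, and let $x>0$ satisfy
\[
\sum_{|T|=j}\dim Y_T\le Nx^j\quad\text{for }1\le j\le\ell.
\]
Then $c_G(\Y)\le16Nx$ for every homogeneous group $G$.
\label{thm:spread}
\end{thm}

\begin{proof}
See Appendix~A.
\end{proof}

\section{A Threshold Theorem for Subspaces}

Theorem~\ref{thm:spread} can be very weak when applied directly to $\W_A$. For example, many sets $T$ may carry the same subspace and contain a common sender, which could serve all of them. In this section, we show that any system can be rewritten in a form suited to Theorem~\ref{thm:spread}. The only part left over is a subspace comparable in dimension to the span seen by a random set of senders.

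\begin{thm}
Let $\W$ be a system in a space $V$ of dimension at most $N$, and let $0<p\le1$. There exist a subspace $V'\subseteq V$ and a proper system $\Y$ in $V$ such that
\begin{align}
&W_T\subseteq V'+Y(T)\quad\text{for all }T,\label{eq:kk1}\\
&\dim V'\le2\,\E\dim W(\bS_p),\label{eq:kk2}\\
&\sum_{|T|=j}\dim Y_T\le N(16h/p)^j\quad\text{for }1\le j\le\ell.\label{eq:kk3}
\end{align}
\label{thm:kk}
\end{thm}

\begin{proof}
See Appendix~B.
\end{proof}

\begin{rem}
When $\dim V=1$, a system is a family of sets. If $\bS_p$ contains a member with probability less than $1/2$, then $V'=0$. Every member then contains a set from a second family, which has at most $(16h/p)^j$ sets of size $j$. This is the theorem of \cite{PP}. In higher dimensions, the subspaces $Y_T$ need not be spanned by members of the original system, and $V'$ need not be a sum of coordinate subspaces.
\end{rem}

We remove $V'$ by projecting onto it and repeating the argument with a smaller $p$.

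\begin{thm}
Let $\W$ be a proper system, and let $R>0$ satisfy $\E\dim W(\bS_p)\le Rp$ for all $0<p\le1$. Then $c_G(\W)\le\Lambda R$ for every homogeneous group $G$.
\label{thm:scales}
\end{thm}

\begin{proof}
Suppose that $\W$ lies in a space $V$ of dimension at most $N$, where $0<N\le R$. Apply Theorem~\ref{thm:kk} with $p=N/(4R)$. Then $\dim V'\le2Rp=N/2$. Let $\pi$ be a linear projection of $V$ onto $V'$. Since $1-\pi$ vanishes on $V'$, (\ref{eq:kk1}) gives
\[
W_T\subseteq\pi W_T+(1-\pi)Y(T).
\]
By (P1), (P2) and Theorem~\ref{thm:spread} with $x=16h/p$,
\begin{equation}
c_G(\W)\le c_G(\pi\W)+16N\cdot\frac{16h}{p}=c_G(\pi\W)+2^{10}hR.
\label{eq:step}
\end{equation}
The system $\pi\W$ is proper and lies in $V'$. It satisfies the hypothesis with the same $R$, because $\dim\pi W(S)\le\dim W(S)$.

The hypothesis at $p=1$ allows us to start with $V=W([k])$ and $N=R$. After $u=\lceil\log k\rceil$ applications of (\ref{eq:step}), the remaining system lies in a space of dimension at most $R/k$. Assigning the whole space to every sender shows that its averaged cost is at most $R$. Hence $c_G(\W)\le(2^{10}hu+1)R\le\Lambda R$.
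\end{proof}

\section{Broadcast Rates of Sender-Symmetric Problems}

\subsection{Arbitrary interactions}

\begin{thm}
For any sender-symmetric problem $\I$, with any side-information digraph,
\[
\kappa(\I)\le\blin(\I)\le2^{10}\log(2\ell)\log(4k)\,\kappa(\I).
\]
\label{thm:main}
\end{thm}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}$(i)$. Let $A$ be a single-sender linear code with $t$-bit messages. The system $\W_A$ has $\dim W(S)=r_A(S)$, so Theorem~\ref{thm:scales} applies with $R=t\kappa(A)$. Lemma~\ref{lem:code} gives $\blin(\I)\le\Lambda\kappa(A)$. Take the infimum over $A$.
\end{proof}

For an arbitrary problem $\I$, let $\widetilde\I$ consist of $k!$ copies of $\D$ with no edges between them, one for each permutation $\sigma$ of $[k]$. Message $i$ of the copy $\sigma$ is stored at $\sigma(T_i)$.

\begin{cor}
For any problem $\I$,
\[
\kappa(\I)\le\blin(\widetilde\I)/k!\le\Lambda\,\kappa(\I).
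\]
\label{cor:any}
\end{cor}

\begin{proof}
The problem $\widetilde\I$ is sender-symmetric, so it suffices to show that $\kappa(\widetilde\I)=k!\,\kappa(\I)$. The distribution of $\bS_p$ is invariant under permutations. Using the same code separately on each copy therefore gives $\kappa(\widetilde\I)\le k!\,\kappa(\I)$.

Conversely, let $\widetilde A$ be a single-sender linear code for $\widetilde\I$, with $t$-bit messages and values in $V$. Let $V_\sigma$ be the span of the images of the messages outside the copy $\sigma$. Let $A^\sigma$ be the restriction of $\widetilde A$ to that copy, taken modulo $V_\sigma$. Any tuple in the kernel of $A^\sigma$ extends to a tuple in the kernel of $\widetilde A$. As the receivers of the copy know nothing outside it, $A^\sigma$ is a code for $\D$. The natural map $V\to\bigoplus_\sigma V/V_\sigma$ shows that
\[
r_{\widetilde A}(S)\ge\sum_\sigma r_{A^\sigma}(\sigma^{-1}(S)).
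\]
Using all the $A^\sigma$ in parallel gives a code $A$ for $\D$, with messages of $k!\,t$ bits, such that $\kappa(A)\le\kappa(\widetilde A)/k!$.
\end{proof}

\subsection{Disjoint cliques}

Let $\D$ be a disjoint union of cliques $K_1,\dots,K_L$. Several cliques may have messages stored at the same set of senders, so the interactions are in general partially-participated. The \emph{threshold} $p_j$ of $K_j$ is the unique $p\in(0,1)$ with
\[
\Pr[\,T_i\subseteq\bS_p\text{ for some }i\in K_j\,]=1/2.
\]

\begin{thm}
For any sender-symmetric problem whose side-information digraph is a disjoint union of cliques,
\[
\frac12\sum_{j=1}^L\frac1{p_j}\le\beta(\I)\le\blin(\I)\le256\log(2\ell)\sum_{j=1}^L\frac1{p_j}.
\]
\label{thm:cliques}
\end{thm}

\begin{proof}
A non-empty clique has single-sender rate $1$. So the problem $\I_j$ formed by $K_j$ has $\Phi(\I_j)\ge1/(2p_j)$, and Theorem~\ref{thm:lower}$(ii)$ gives the lower bound.

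Let $A$ be the code with $t=1$ that sends the sum of each clique. Then $\W_A$ is the sum of $L$ systems $\W^j$, each in a one-dimensional space. Apply Theorem~\ref{thm:kk} to $\W^j$ with $N=1$ and any $p<p_j$. By (\ref{eq:kk2}), $\dim V'<1$, so $V'=0$. By (P1) and Theorem~\ref{thm:spread}, $c_G(\W^j)\le256h/p$. Let $p$ tend to $p_j$, sum over $j$ using (P1), and apply Lemma~\ref{lem:code}.
\end{proof}

\begin{exmp}
Let $k=2^d$ with $d\ge2$, and identify the senders with $\F^d$. Store one message at each pair of senders. We compare two side-information digraphs. Both are invariant under the affine group, which is homogeneous, and both have single-sender rate $k-1$.

In the first, the receiver $\{a,b\}$ knows the other messages $\{a',b'\}$ with $a'+b'=a+b$. There are $k-1$ cliques, each stored on a perfect matching. Their threshold satisfies $(1-p^2)^{k/2}=1/2$, so Theorem~\ref{thm:cliques} gives $\beta(\I)=\Theta(k^{3/2})$.

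In the second, the receiver $\{a,b\}$ knows all messages on pairs disjoint from $\{a,b\}$. Let each sender transmit two Reed--Solomon parities of its messages. The receiver $\{a,b\}$ recovers the messages $\{a,w\}$ and $\{b,w\}$ from each other sender $w$, and then its demand from sender $a$. So $\beta(\I)\le2k$.

The two problems have the same placement, sub-problems and single-sender rate. They are told apart by sampling. At $p=k^{-1/2}$, the expected rate of $\D[\bS_p]$ has order $k$ in the first problem and order $\sqrt k$ in the second.
\end{exmp}

\subsection{Fully-participated interactions}

We now allow arbitrary sub-problems, whose optimal codes may be non-linear. Let the interaction digraph $\mathcal H$ be a disjoint union of cliques $K_1,\dots,K_L$. Define
\begin{equation}
\Psi(\I)=\sup_{0<p\le1}\frac1p\sum_{j=1}^L\E\Big[\max_{T\in K_j,\;T\subseteq\bS_p}\beta(\D_T)\Big],
\label{eq:psi}
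\end{equation}
where an empty maximum is $0$. Symmetry is needed only for $\mathcal H$ and the numbers $\beta(\D_T)$.

\begin{thm}
Let $\I$ have fully-participated interactions, and let $\mathcal H$ be a disjoint union of cliques. Suppose that some homogeneous group acts on $\mathcal H$ by automorphisms $T\mapsto\sigma(T)$, with $\beta(\D_{\sigma(T)})=\beta(\D_T)$. Then
\[
\Psi(\I)\le\beta(\I)\le\Lambda\,\Psi(\I).
\]
\label{thm:full}
\end{thm}

\begin{proof}
The rate of a digraph is at least that of any induced sub-digraph. So the lower bound follows from Theorem~\ref{thm:lower}$(ii)$, applied to the parts defined by $K_1,\dots,K_L$.

Fix $\epsilon>0$. For large $t$, every non-empty $\D_T$ has a single-sender code for $t$-bit messages of length $b_T=\lfloor(1+\epsilon)t\beta(\D_T)\rfloor$. Every sender in $T$ can compute its codeword. Form a problem $\I'$ with $b_T$ messages stored at each vertex $T$ of $\mathcal H$. A receiver belonging to $T$ knows exactly the messages of the other sets in the clique of $T$. This problem is sender-symmetric.

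Given a code for $\I'$ with $t'$-bit messages, use the code for each $\D_T$ on $t'$ blocks, and treat the output as the $b_T$ messages at $T$. As the interactions are fully-participated, a receiver of $\D_T$ can compute the side-information that $\I'$ requires. It recovers the codewords of $\D_T$, and then its demand. Hence $\beta(\I)\le\beta(\I')/t$.

For one-bit messages, a single sender can solve $\I'$ as follows. For each clique, it pads the $b_T$-bit strings with zeros to a common length and sends their sum. This code has
\[
r_A(S)=\sum_{j=1}^L\ \max_{T\in K_j,\;T\subseteq S}b_T.
\]
So $\kappa(\I')\le(1+\epsilon)t\,\Psi(\I)$. Apply Theorem~\ref{thm:main} to $\I'$ and let $\epsilon\to0$.
\end{proof}

\begin{rem}
The codes in this section use very long messages. No claim is made about the optimal rate for a fixed $t$, and the constants have not been optimized.
\end{rem}

\section{Conclusion and Future Work}

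For sender-symmetric problems with any number of senders and any interactions, the optimal linear broadcast rate has been determined within a factor $O(\log(2\ell)\log k)$ in terms of single-sender linear codes. For two classes built from disjoint cliques, explicit formulas approximate the optimal rate over all codes.

Three questions remain. First, symmetry is used to equalize the dimensions on sets of the same size, and we do not know whether a comparable result holds without it. Second, for general side-information our upper bound is in terms of linear codes, and a non-linear counterpart is open. Third, we do not know whether the factor $\log(2\ell)$ in Theorem~\ref{thm:cliques} is necessary.

\appendices

\section{Proof of Theorem~\ref{thm:spread}}

The first lemma is the scheme of \cite{MAN}, written for subspaces. The indices $a$ play the role of caches, and the indices $b$ that of demand vectors.

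\begin{lem}
Let $\dim V\le N$. Let $U_{a,b}\subseteq V$ be subspaces of dimension at most $\delta$, where $a$ and $b$ range over finite sets. For every $\mu>0$, there exist $n$ and subspaces $P_a,P'_b\subseteq V\otimes\F^n$ such that
\begin{gather*}
\dim P_a\le n\mu N,\qquad\dim P'_b\le n\delta/\mu,\\
U_{a,b}\otimes\F^n\subseteq P_a+P'_b.
\end{gather*}
\label{lem:cache}
\end{lem}

\begin{proof}
If $\mu\ge1$, take $n=1$, $P_a=V$ and $P'_b=0$. Otherwise, let $a$ range over $[K]$, and put $g=\lfloor\mu K\rfloor$ and $n=\binom Kg$. Index a basis $(e_X)$ of $\F^n$ by the $g$-element subsets $X$ of $[K]$. Let $P_a=\sum_{X\ni a}V\otimes e_X$. Its dimension is at most $Nng/K\le n\mu N$.

Let the vectors $w_{a,b,i}$, $1\le i\le\lfloor\delta\rfloor$, span $U_{a,b}$. Let $P'_b$ be spanned by the vectors
\[
\sum_{a\in Z}w_{a,b,i}\otimes e_{Z\setminus\{a\}},
\]
over all $i$ and all $Z\subseteq[K]$ of size $g+1$. Its dimension is at most $\delta\binom K{g+1}=\delta n\frac{K-g}{g+1}\le n\delta/\mu$.

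Consider $w_{a,b,i}\otimes e_X$. If $a\in X$, it lies in $P_a$. Otherwise, it is one term of the displayed sum for $Z=X\cup\{a\}$, and all the other terms lie in $P_a$.
\end{proof}

\begin{lem}
Let $\dim V\le N$ and $y>0$. For every tuple $\tau\in[k]^j$ with $1\le j\le\ell$, let $U_\tau\subseteq V$ have dimension at most $Ny^j$. There exist $n$ and subspaces $Q_s\subseteq V\otimes\F^n$, each of dimension at most $16nNy$, such that
\[
U_\tau\otimes\F^n\subseteq Q_{\tau_1}+\dots+Q_{\tau_j}\quad\text{for all }\tau.
\]
\label{lem:tuples}
\end{lem}

\begin{proof}
We eliminate the lengths $j=\ell,\ell-1,\dots,2$ in turn. Each elimination enlarges the subspaces of shorter tuples. We maintain that every remaining tuple of length $i$ has a subspace of dimension at most $25Ny^i$.

To eliminate the length $j$, put $j_1=\lfloor j/2\rfloor$ and $j_2=\lceil j/2\rceil$. Write the tuples as $(a,b)$, with $a\in[k]^{j_1}$ and $b\in[k]^{j_2}$. Apply Lemma~\ref{lem:cache} with $\delta=25Ny^j$ and $\mu=5y^{j_1}$, and let $n'$ be the resulting integer. Tensor $V$ and all the current subspaces with $\F^{n'}$, and replace $N$ by $n'N$. In terms of the new $N$,
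\[
\dim P_a\le5Ny^{j_1},\qquad\dim P'_b\le5Ny^{j_2}.
\]
Add $P_a$ to $U_a$ and $P'_b$ to $U_b$. Then $U_{(a,b)}\subseteq U_a+U_b$, so the requirement for $(a,b)$ follows from those for $a$ and $b$.

A tuple of length $i$ is enlarged at most four times: once for $j=2i+1$, twice for $j=2i$, and once for $j=2i-1$. Its dimension thus stays at most $21Ny^i$, which maintains the bound. For $i=1$, the case $j=2i-1$ does not occur, and the dimension is at most $16Ny$. Take $Q_s$ to be the final subspace of the tuple $(s)$, and $n$ to be the product of the integers $n'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Put $M=|G|N$. The system $\Y^G$ lies in a space of dimension at most $M$. As $G$ is homogeneous, for $|T|=j\le\ell$ we have
\[
\dim Y^G_T=\frac{|G|}{\binom kj}\sum_{|T'|=j}\dim Y_{T'}\le\frac{Mx^j}{\binom kj}.
\]

We pass from sets to tuples. Choose $\tau$ uniformly in $[k]^j$, and then choose $T$ uniformly among the $j$-element sets containing all the entries of $\tau$. By symmetry, $T$ is uniform. The conditional probabilities $\omega(\tau|T)$ are rational and satisfy
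\[
\sum_\tau\omega(\tau|T)=1,\qquad\sum_{|T|=j}\omega(\tau|T)=\binom kjk^{-j}.
\]
Let $n_0$ be a common denominator for all $j\le\ell$. For each $T$, write $\F^{n_0}=\bigoplus_\tau E_{T,\tau}$ with $\dim E_{T,\tau}=n_0\,\omega(\tau|T)$. For $\tau\in[k]^j$, put
\[
U_\tau=\sum_{|T|=j}Y^G_T\otimes E_{T,\tau}.
\]
Then $\dim U_\tau\le n_0M(x/k)^j$. Moreover, $Y^G_T\otimes\F^{n_0}$ lies in the sum of those $U_\tau$ for which all the entries of $\tau$ belong to $T$.

Apply Lemma~\ref{lem:tuples} with $n_0M$ in place of $N$ and $y=x/k$. The resulting subspaces satisfy (\ref{eq:serve}) for $\Y^G$, with $n_0n$ in place of $n$. Hence $c(\Y^G)\le k\cdot16My=16|G|Nx$.
\end{proof}

\section{Proof of Theorem~\ref{thm:kk}}

Let $\W$ be a system, not necessarily proper. For disjoint sets $S,T\subseteq[k]$, fix a subspace $F(S,T)$ such that
\[
W(S\cup T)=F(S,T)\oplus\sum_{s\in T}W\big((S\cup T)\setminus\{s\}\big).
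\]
We call it a \emph{fragment}. In particular, $F(S,\emptyset)=W(S)$. Put $F(S,T)=0$ when $S$ and $T$ intersect. Induction on $|T\setminus S|$ gives, for all $S$ and $T$,
\begin{equation}
W(S\cup T)=\sum_{T'\subseteq T}F(S,T').
\label{eq:frag}
\end{equation}

\begin{lem}
Let $\W$ lie in a space of dimension at most $N$, with $W_T=0$ for $|T|>d$. Then $F(S,T)=0$ for $|T|>d$. Moreover, for $j\ge1$ and $0<r\le1$,
\[
\E\sum_{|T|=j}\dim F(\bS_r,T)\le\binom djr^{-j}N.
\]
\label{lem:count}
\end{lem}

\begin{proof}
Fix $Z\subseteq[k]$. Choose a basis $v_1,\dots,v_e$ of $W(Z)$ such that each $v_i$ lies in $W_{B_i}$ for some $B_i\subseteq Z$. Then $e\le N$ and $|B_i|\le d$.

Let $T\subseteq Z$. If $T\not\subseteq B_i$, then $v_i\in W(Z\setminus\{s\})$ for some $s\in T$. So the quotient of $W(Z)$ by $\sum_{s\in T}W(Z\setminus\{s\})$ is spanned by those $v_i$ with $T\subseteq B_i$. That is,
\[
\dim F(Z\setminus T,T)\le|\{i:T\subseteq B_i\}|.
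\]
This proves the first claim. The basis does not depend on $T$, so summing over $T$ gives
\begin{equation}
\sum_{T\subseteq Z,\;|T|=j}\dim F(Z\setminus T,T)\le\binom djN.
\label{eq:count}
\end{equation}

The expectation in the lemma equals
\[
\sum_Z\ \sum_{T\subseteq Z,\;|T|=j}\Pr[\bS_r=Z\setminus T]\,\dim F(Z\setminus T,T).
\]
Now use $\Pr[\bS_r=Z\setminus T]\le r^{-j}\Pr[\bS_r=Z]$ and (\ref{eq:count}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kk}]
Put $r=p/h$ and $\ell_i=\lfloor\ell/2^i\rfloor$, so that $\ell_0=\ell$ and $\ell_h=0$. Let $S^1,\dots,S^h$ be independent copies of $\bS_r$. We construct systems $\W^0=\W,\W^1,\dots,\W^h$, where $\W^i$ depends only on $S^1,\dots,S^i$ and vanishes on sets larger than $\ell_i$.

In round $i$, let $F^i$ denote the fragments of $\W^{i-1}$, chosen before $S^i$ is drawn. Define
\begin{align*}
Y_T&=F^i(S^i,T)&&\text{for }\ell_i<|T|\le\ell_{i-1},\\
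W^i_T&=F^i(S^i,T)&&\text{for }|T|\le\ell_i.
\end{align*}
Larger fragments vanish by Lemma~\ref{lem:count}. Each $Y_T$ with $1\le|T|\le\ell$ is defined in exactly one round. Put $Y_\emptyset=0$ and $V'=W^h_\emptyset$.

By (\ref{eq:frag}), for all $T$,
\begin{gather*}
W^{i-1}(T)\subseteq W^{i-1}(S^i\cup T)\subseteq W^i(T)+Y(T),\\
W^i(T)\subseteq W^{i-1}(S^i\cup T).
\end{gather*}
As $W^h(T)=V'$, iterating the first line proves (\ref{eq:kk1}) for every outcome. Iterating the second gives $V'\subseteq W(S^1\cup\dots\cup S^h)$. This union contains each sender independently, with probability at most $hr=p$. Hence $\E\dim V'\le\E\dim W(\bS_p)$. By Markov's inequality, (\ref{eq:kk2}) fails with probability at most $1/2$.

If $\ell_i<j\le\ell_{i-1}$, then $\ell_{i-1}<2j$, and so $\binom{\ell_{i-1}}j\le4^j$. Conditioning on the earlier rounds and applying Lemma~\ref{lem:count}, we get
\[
\E\sum_{|T|=j}\dim Y_T\le N(4h/p)^j.
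\]
So (\ref{eq:kk3}) fails for this $j$ with probability at most $4^{-j}$. The total failure probability is at most $\frac12+\sum_{j\ge1}4^{-j}=\frac56$. Therefore some outcome satisfies (\ref{eq:kk1})--(\ref{eq:kk3}).
\end{proof}

\end{document}
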